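\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Exact Pareto Regret Frontier for Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit strategy has one worst-case regret for each of its $K$ arms. Lattimore (2015) described the achievable vectors of regrets up to constant factors when the rewards are stochastic, and asked about adversarial rewards and about exact constants. We find the frontier against an adaptive adversary, with its exact leading constant, for every $K$. For rewards in $[0,1]$ and horizon $n$, it is asymptotically $\sqrt n/2$ times the outermost sheet of the zero set of the matching polynomial of the complete graph. In particular, the minimax regret is asymptotically $\zeta_K\sqrt n/2$, where $\zeta_K$ is the largest zero of the $K$th Hermite polynomial. The optimal strategy is explicit. It also lowers the constant in Lattimore's stochastic upper bound from $252$ to $13$.
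\end{abstract}

\section{Introduction}

A bandit learner picks one of $K$ arms in each of $n$ rounds and sees the reward of that arm only. The usual goal is to lose little relative to every fixed arm, with the same guarantee for all of them. If one arm is an established default, however, then a stronger guarantee against that arm may be worth a weaker one against the rest. The Pareto regret frontier records which such exchanges are possible.

With full information this question was studied by \citet{HP05} and \citet{EKMW08}, and \citet{Koo13} computed the frontier exactly for two experts. The closest work to ours is by \citet{Lat15}, who considered stochastic bandits with gaps at most one and introduced the set
\[
\calB=\Big\{B\in[0,n]^K : B_i\ge\min\Big\{n,\sum_{j\ne i}\frac n{B_j}\Big\}\text{ for all }i\Big\}.
\]
Writing $R^\pi$ for the vector of worst-case regrets of a strategy $\pi$, he proved that under $1$-subgaussian noise each $B\in\calB$ admits a strategy with $R^\pi\le252B$. Conversely, under standard Gaussian noise $8(R^\pi+K)$ always satisfies the inequalities defining $\calB$. For adversarial rewards his upper bound favours a single arm and loses a logarithmic factor. He left open the order of the adversarial frontier and the asymptotically exact constants, noting that the latter were unknown even when all arms are treated alike. More recently \citet{MSSVC25} obtained constant regret against a favoured mixture of arms, provided that the mixture has full support.

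When all arms are treated alike and rewards lie in $[0,1]$, the minimax regret is at least $\min\{\sqrt{nK},n\}/20$ \citep{ACFS02}, which is the right order \citep{AB09}. The best upper bound we know of is $\sqrt{2nK}$ \citep{LS19}, attained efficiently up to an additive $48K$ by \citet{ZL19}. Exact constants are known for a small number of experts \citep[for example,][]{ABG17} and for the symmetric two-armed Bernoulli bandit \citep{KK22}. \citet{BEZ22} derive regret bounds under partial monitoring from sub- and supersolutions of a differential equation.

Our main contribution is the exact asymptotic frontier for adversarial bandits with any number of arms.

Let $K\ge2$. In round $t$ an adversary chooses $g_t\in[0,1]^K$ while the learner simultaneously chooses $I_t\in[K]=\{1,\dots,K\}$. The learner then observes $g_{I_t,t}$. Both may randomise and, as in \citet{Lat15}, the adversary may react to earlier rounds. The worst-case regret of $\pi$ with respect to arm $i$ is
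\[
R^\pi_i=\sup\ \E\sum_{t=1}^n\big(g_{i,t}-g_{I_t,t}\big),
\]
where the supremum is over adversaries. For $S\subseteq[K]$ and $b\in\R^K$ define the \emph{matching polynomial}
\[
F_S(b)=\sum_M(-1)^{|M|}\prod_{i\in S\text{ not covered by }M}b_i ,
\]
where $M$ ranges over all collections of disjoint pairs from $S$, including the empty collection. Thus $F_\emptyset=1$, $F_{\{1,2\}}=b_1b_2-1$ and $F_{\{1,2,3\}}=b_1b_2b_3-b_1-b_2-b_3$. Let
\[
\calC=\big\{b\in\R^K : F_S(b)\ge0\text{ for all }S\subseteq[K]\big\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{center}\textbf{Theorem}\end{center}
Let $n\ge1$, $K\ge2$ and $L=\log(1+n/K)$.\\[2mm]
\textbf{Lower bound:} every strategy $\pi$ satisfies $R^\pi+K(1+L)\in\frac12\sqrt{n+K}\;\calC$.\\[2mm]
\textbf{Upper bound:} for every $b\in\calC$ some strategy $\pi$ satisfies $R^\pi\le\big(\frac12\sqrt{n+K}+\sqrt K L\big)\,b$.
\end{minipage}}
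\end{center}

So the set of achievable regret bounds, divided by $\sqrt n/2$, converges to $\calC$. To leading order the frontier is $B_1B_2=n/4$ for two arms and $B_1B_2B_3=\frac n4(B_1+B_2+B_3)$ for three. We also obtain the following.
\begin{enumerate}
\item The minimax regret is $\frac12\zeta_K\sqrt n+O(K(1+L))$, where $\zeta_K$ is the largest zero of the Hermite polynomial $\mathrm{He}_K$. This is $(1+o(1))\sqrt{nK}$ when $K$ and $n/K$ both grow (Corollary~\ref{cor:minimax}).
\item For all $n$ and $K$, each $B\in\calB$ admits a strategy with $R^\pi\le2B$ against an adversary (Corollary~\ref{cor:B}). The logarithmic factor is therefore unnecessary, on the whole frontier.
\item In the stochastic theorem of \citet{Lat15}, the bound $252B$ improves to $13B$, and to $4.5B$ if the means lie in $[0,1]$ (Corollary~\ref{cor:B}). On the other side, $8(R^\pi+K)$ improves to $\sqrt{11}(R^\pi+2K)$ (Proposition~\ref{prop:gauss}).
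\end{enumerate}

\section{Preliminaries}

Inequalities between vectors hold coordinatewise, a scalar added to a vector is added to every coordinate, and $e_j$ is the $j$th unit vector. We abbreviate $F=F_{[K]}$ and $F_{-j}=F_{[K]\setminus j}$. Sorting the matchings according to the partner of $j\in S$ gives
\begin{equation}\label{eq:rec}
\frac{\partial F_S}{\partial b_j}=F_{S\setminus j},\qquad
F_S=b_jF_{S\setminus j}-\sum_{i\in S\setminus j}F_{S\setminus\{i,j\}} .
\end{equation}
Part (a) of the next lemma is the classical interlacing argument of \citet{HL72}.

\begin{lemma}\label{lem:roots}
Let $b\in\R^K$.
\begin{enumerate}
\item[(a)] The polynomial $y\mapsto F_S(b+y)$ has $|S|$ distinct real roots. For $j\in S$ they are strictly interlaced by the roots of $F_{S\setminus j}(b+y)$.
\item[(b)] $b\in\calC$ if and only if the largest root of $F(b+y)$ is at most zero. In that case $F_S(b+y)$ has only negative roots for each $S\ne[K]$, so $F_S(b)>0$ and in particular $b_i>0$ for all $i$.
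\item[(c)] If $b\in\calC$ and $b'\ge b$, then $b'\in\calC$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), assume inductively that $F_{S\setminus j}(b+y)$ has distinct real roots $-r_k$. By \eqref{eq:rec},
\begin{equation}\label{eq:ratio}
\frac{F_S(b+y)}{F_{S\setminus j}(b+y)}
=y+b_j-\frac{\frac{d}{dy}F_{S\setminus j}(b+y)}{F_{S\setminus j}(b+y)}
=y+b_j-\sum_{k=1}^{|S|-1}\frac1{y+r_k}.
\end{equation}
The poles cut the line into $|S|$ intervals, and on each the right side increases from $-\infty$ to $\infty$. This proves (a). The expansion $F_S(b+x)=\sum_{T\subseteq S}F_{S\setminus T}(b)\prod_{i\in T}x_i$ for $x\in\R^K$ proves (c). It also shows that $F(b+y)>0$ if $b\in\calC$ and $y>0$. The rest of (b) follows from (a), since all the polynomials are monic in $y$.
\end{proof}

The largest root is continuous in $b$ and drops by $c$ when $b$ is replaced by $b+c$. Hence the boundary $\partial\calC$ is the set where it equals zero, and every line $\{b+c:c\in\R\}$ meets $\partial\calC$ exactly once.

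The lower bound in the main theorem uses one deep result, formerly the Lax conjecture.

\begin{theorem}[\citealp{HV07,LPR05}]\label{thm:lax}
Let $Q$ be a real homogeneous polynomial of degree $d$ in three variables with $Q(1,0,0)=1$. Suppose that $y\mapsto Q(y,\alpha,\alpha')$ has only real roots for all $\alpha,\alpha'\in\R$. Then $Q(y,\alpha,\alpha')=\det(yI+\alpha X+\alpha'Y)$ for some real symmetric $d\times d$ matrices $X$ and $Y$.
\end{theorem}

\section{Understanding the Frontier}

We first compare $\calC$ with $\calB$. Let
\[
\calD=\Big\{b\in(0,\infty)^K : b_i\ge\sum_{j\ne i}1/b_j\text{ for all }i\Big\}.
\]
Only the constraint for the smallest coordinate matters. Indeed, if $b_1$ is smallest and satisfies its constraint, then $b_i\ge(b_i/b_1)\sum_{j\ne1}1/b_j\ge\sum_{j\ne i}1/b_j$. It follows that $\calB$ consists of $\sqrt n\,\calD\cap[0,n]^K$ and the trivial point $(n,\dots,n)$.

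\begin{lemma}\label{lem:compare}
$2\calD\subseteq\calC\subseteq\calD$.
\end{lemma}

\begin{proof}
Let $a\in\calD$. We claim that $F_S(2a)\ge a_jF_{S\setminus j}(2a)>0$ whenever $j\in S$. This follows by induction on $|S|$, since \eqref{eq:rec} gives $F_S(2a)/F_{S\setminus j}(2a)\ge2a_j-\sum_{i\in S\setminus j}1/a_i\ge a_j$.

Now let $b\in\calC$. By \eqref{eq:rec}, $F_{-j}(b)\le b_iF_{[K]\setminus\{i,j\}}(b)$ for $i\ne j$. Using \eqref{eq:rec} again, $0\le F(b)/F_{-j}(b)\le b_j-\sum_{i\ne j}1/b_i$.
\end{proof}

Both the learner and the adversary are built from the following quantities, which depend on a point $b\in\partial\calC$. For each arm $j$, write the roots of $F_{-j}(b+y)$ as $-1/u_{jk}$, where $u_{j1}>\dots>u_{j,K-1}>0$. Define
\[
p_j=\frac{F_{-j}(b)}{\sum_iF_{-i}(b)},\qquad
h_j(y)=\frac{F(b+y)}{F_{-j}(b+y)},\qquad
\kappa_j=p_j\sum_ku_{jk}^3,\qquad
\lambda=\frac12\sum_ip_ib_i .
\]
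Sums over $k$ run from $1$ to $K-1$. The vector $p$ is the normal to $\partial\calC$ at $b$, scaled to be a probability distribution.

\begin{lemma}\label{lem:local}
For every $b\in\partial\calC$ and every arm $j$:
\begin{enumerate}
\item[(a)] $\displaystyle b_j=\sum_ku_{jk}$, \quad $\displaystyle h_j(y)=y+\sum_k\frac{u_{jk}^2\,y}{1+u_{jk}y}$ \quad and \quad $\displaystyle p_j\Big(1+\sum_ku_{jk}^2\Big)=1$.
\item[(b)] $b_j=\kappa_j+\lambda$ \quad and \quad $\sum_ip_i\kappa_i=\lambda$.
\item[(c)] $0<\kappa_j\le u_{j1}\le b_j$, \quad $p_ju_{j1}^2\le1-p_j$ \quad and \quad $0<\lambda\le\min\{b_j,\sqrt{K-1}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f(y)=F(b+y)$ and $f_j(y)=F_{-j}(b+y)$, so that $f(0)=0$, $f'=\sum_jf_j$ and $f=h_jf_j$. The first two claims of (a) follow from \eqref{eq:ratio} and $h_j(0)=0$. The third is the identity $f'(0)=h_j'(0)f_j(0)$.

For (b), note that $f_j'(0)/f_j(0)=\sum_ku_{jk}=b_j$, and so $f''(0)/f'(0)=\sum_jp_jb_j=2\lambda$. Differentiating $f=h_jf_j$ twice gives a second expression for this ratio:
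\[
2\lambda=\frac{h_j''(0)}{h_j'(0)}+2\,\frac{f_j'(0)}{f_j(0)}=-2\kappa_j+2b_j .
\]
Averaging over $j$ with weights $p_j$ gives $\sum_jp_j\kappa_j=\lambda$.

Part (c) is immediate from (a) and (b), except for the last bound. That bound follows from $\lambda\le\sum_jp_ju_{j1}\le\sum_j\sqrt{p_j(1-p_j)}\le\sqrt{K-1}$.
\end{proof}

On the diagonal, $F(y,\dots,y)=\sum_m\frac{(-1)^mK!}{2^m\,m!\,(K-2m)!}\,y^{K-2m}$, which is the probabilists' Hermite polynomial $\mathrm{He}_K(y)$. So $(\zeta_K,\dots,\zeta_K)\in\partial\calC$, and at this point Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:zeta}
\zeta_K=2\lambda\le2\sqrt{K-1}.
\end{equation}
Together with Lemma~\ref{lem:roots}(c) and \eqref{eq:zeta}, the main theorem therefore has the following consequence.

\begin{corollary}\label{cor:minimax}
For all $n\ge1$ and $K\ge2$,
\[
-K(1+L)\ \le\ \inf_\pi\max_iR_i^\pi-\frac{\zeta_K}2\sqrt{n+K}\ \le\ 2KL .
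\]
\end{corollary}

The first values are $\zeta_2=1$, $\zeta_3=\sqrt3$ and $\zeta_4=(3+\sqrt6)^{1/2}$. It is classical that $\zeta_K\sim2\sqrt K$ \citep[Section 6.32]{Sze75}.

\subsubsection*{Assumptions}
The comparison arm is fixed outside the expectation, so $\max_iR^\pi_i$ is the worst-case pseudo-regret. The horizon is known to the learner. Our upper bounds hold for oblivious adversaries as a special case, but the sharp lower bound uses an adversary that sees the learner's past actions. Some additive term in the lower bound is unavoidable, because the strategy that always plays the first arm has $R_1^\pi=0$.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
For rewards in $[0,1]$, every strategy $\pi$ satisfies
\[
R^\pi+K(1+L)\in\tfrac12\sqrt{n+K}\;\calC
\qquad\text{and}\qquad
R^\pi+2K\in\sqrt{n/8}\;\calC .
\]
\end{theorem}

The proof is by induction on the horizon. We need to know how $\calC$ curves away from its tangent plane, and the first lemma supplies this by enclosing $\calC$ in a simpler set that touches it at $b$.

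\begin{lemma}\label{lem:outer}
Fix $b\in\partial\calC$ and an arm $j$. There are numbers $m^j_{ik}\ge0$, for $i\ne j$ and $1\le k<K$, such that
\begin{equation}\label{eq:m}
\sum_{i\ne j}m^j_{ik}=1,\qquad p_i=p_j\sum_km^j_{ik}u_{jk}^2 ,
\end{equation}
and such that for every $b'\in\calC$,
\begin{equation}\label{eq:outer}
t_k:=\frac1{u_{jk}}+\sum_{i\ne j}m^j_{ik}(b_i'-b_i)>0\quad\text{for all }k,
\qquad\text{and}\qquad b_j'\ge\sum_k\frac1{t_k}.
\end{equation}
\end{lemma}

\begin{proof}
For $c\in\R^K$ write $F_{-j}(c+y)=\prod_k(y+r_k(c))$ with $r_1(c)<\dots<r_{K-1}(c)$. The roots are simple, so the $r_k$ are smooth. They do not depend on $c_j$, and $r_k(b)=1/u_{jk}$. Put
\[
m^j_{ik}=\frac{\partial r_k}{\partial c_i}(b)
=\frac{F_{[K]\setminus\{i,j\}}(b-r_k(b))}{\sum_{l\ne j}F_{[K]\setminus\{l,j\}}(b-r_k(b))},
\]
where the second expression comes from implicit differentiation. By interlacing, every term in the denominator has sign $(-1)^{k-1}$. So the $m^j_{ik}$ are positive and sum to one over $i$. By \eqref{eq:ratio}, wherever $F_{-j}(c)\ne0$,
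\begin{equation}\label{eq:schur}
\frac{F(c)}{F_{-j}(c)}=c_j-\sum_k\frac1{r_k(c)} .
\end{equation}
Differentiating in $c_i$ at $c=b$, where $F$ vanishes, gives $p_i/p_j=\sum_km^j_{ik}u_{jk}^2$. This proves \eqref{eq:m}.

Let $G(c,\tau)=\tau^{K-1}F_{-j}(c/\tau)$. This is a homogeneous polynomial with $G(c,0)=\prod_{i\ne j}c_i$. Define
\[
Q(y,\alpha,\alpha')=G(\alpha b+\alpha'b'+y,\ \alpha+\alpha').
\]
Then $Q(1,0,0)=1$. Moreover $Q$ has only real roots in $y$, by Lemma~\ref{lem:roots}(a) if $\alpha+\alpha'\ne0$ and trivially otherwise. Take $X$ and $Y$ from Theorem~\ref{thm:lax}. The eigenvalues of $X+\alpha(Y-X)$ are then the numbers $r_k(b+\alpha(b'-b))$.

After an orthogonal change of basis, $X$ is diagonal with the distinct entries $r_k(b)$. Differentiating the $k$th eigenvalue at $\alpha=0$ gives $Y_{kk}-X_{kk}=\sum_{i\ne j}m^j_{ik}(b'_i-b_i)$, which says that $Y_{kk}=t_k$. The eigenvalues $r_k(b')$ of $Y$ are positive by Lemma~\ref{lem:roots}(b). Hence $t_k>0$, and $(Y^{-1})_{kk}\ge1/Y_{kk}$ by Cauchy--Schwarz. Finally, \eqref{eq:schur} at $c=b'$ shows that $b'_j\ge\operatorname{tr}Y^{-1}\ge\sum_k1/t_k$.
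\end{proof}

For the induction we rescale the rewards to $[-1,1]$, which doubles all regrets. Call a pair $(\beta,\gamma)$ with $\beta\ge0$ \emph{valid for horizon $s$} if for every strategy $\pi$ in the rescaled $s$-round game there is a $b'\in\calC$ with $R^\pi+\gamma\ge\beta b'$. Decreasing $\beta$ or increasing $\gamma$ preserves validity.

\begin{lemma}\label{lem:step}
Let $(\beta,\gamma)$ be valid for horizon $s$, and let $\epsilon>0$ satisfy $\beta\epsilon\le1$. Then $\big(\beta+\epsilon/2,\ \gamma+2(K-1)\epsilon^2\big)$ is valid for horizon $s+1$.
\end{lemma}

\begin{proof}
Let $\pi$ be a strategy for $s+1$ rounds. Choose $c\in\R$ such that $b=(R^\pi+c)/(\beta+\epsilon/2)$ lies in $\partial\calC$, and let $p,u,\kappa,\lambda,m$ be the quantities attached to $b$. It suffices to prove $c\le\gamma+2(K-1)\epsilon^2$. Since $\sum_ip_ib_i=2\lambda$, this is the same as
\begin{equation}\label{eq:goal}
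\sum_ip_iR_i^\pi\ge2\beta\lambda+\epsilon\lambda-\gamma-2(K-1)\epsilon^2 .
\end{equation}

\emph{The adversaries.} For each arm $j$ and $1\le k<K$ set
\[
\theta_j=\max\{0,\,1-4\epsilon^2u_{j1}^2\},\qquad
a_{j0}=\epsilon\theta_j\kappa_j,\qquad
a_{jk}=a_{j0}-2\epsilon\theta_ju_{jk}.
\]
If $\theta_j=0$, then all the $a_{jk}$ vanish. Otherwise $|a_{jk}|\le2\epsilon u_{j1}$ by Lemma~\ref{lem:local}(c). In both cases $a_{jk}^2\le1-\theta_j$ for $0\le k<K$. Define
\[
A_{jj}=a_{j0},\qquad A_{ij}=\frac{p_j}{p_i}\sum_km^j_{ik}u_{jk}^2a_{jk}\quad(i\ne j).
\]
By \eqref{eq:m}, each $A_{ij}$ is an average of the $a_{jk}$, and so lies in $[-1,1]$.

Let $q_j$ be the probability that $\pi$ plays $j$ first. Let $R^{j,g}$ be the regret vector of the $s$-round strategy that $\pi$ follows after playing $j$ and seeing $g\in\{-1,1\}$. By hypothesis $R^{j,g}\ge\beta b^{j,g}-\gamma$ for some $b^{j,g}\in\calC$. To bound $R_i^\pi$, let the adversary give each arm $j$ a first reward in $\{-1,1\}$ with mean $A_{ij}$. Afterwards it plays arbitrarily close to the worst case for arm $i$ against the remaining strategy. This shows that
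\begin{equation}\label{eq:dp}
R_i^\pi\ge\sum_jq_j\Big(A_{ii}-A_{ij}+\beta\sum_{g=\pm1}\frac{1+gA_{ij}}2\,b_i^{j,g}\Big)-\gamma .
\end{equation}
We average over $i$ with weights $p_i$ and treat the three terms in turn, for fixed $j$.

\emph{The comparator's reward.} Using $1-\theta_i\le2\epsilon u_{i1}$ and Lemma~\ref{lem:local}(b,c),
\begin{equation}\label{eq:one}
\sum_ip_iA_{ii}=\epsilon\lambda-\epsilon\sum_ip_i\kappa_i(1-\theta_i)
\ge\epsilon\lambda-2\epsilon^2\sum_ip_iu_{i1}^2\ge\epsilon\lambda-2(K-1)\epsilon^2 .
\end{equation}

\emph{The learner's reward.} By \eqref{eq:m} and Lemma~\ref{lem:local}(a),
\begin{equation}\label{eq:two}
\sum_ip_iA_{ij}=p_ja_{j0}+p_j\sum_ku_{jk}^2a_{jk}=a_{j0}-2\epsilon\theta_j\kappa_j=-\epsilon\theta_j\kappa_j .
\end{equation}

\emph{The remaining regret.} Fix $g$ and write $\ell^g_k=(1+ga_{jk})/2$ for $0\le k<K$. Let $t_k$ be given by \eqref{eq:outer} with $b'=b^{j,g}$. Then
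\begin{align*}
\sum_ip_i\frac{1+gA_{ij}}2\,(b'_i-b_i)
&\overset{(a)}=p_j\ell^g_0(b'_j-b_j)+p_j\sum_ku_{jk}^2\ell^g_k\Big(t_k-\frac1{u_{jk}}\Big)\\
&\overset{(b)}\ge p_j\sum_k\Big(\frac{\ell^g_0}{t_k}+u_{jk}^2\ell^g_kt_k-u_{jk}(\ell^g_0+\ell^g_k)\Big)\\
&\overset{(c)}\ge-p_j\sum_ku_{jk}\Big(\sqrt{\ell^g_0}-\sqrt{\ell^g_k}\Big)^2 .
\end{align*}
Here (a) uses \eqref{eq:m} and the definitions of $A_{ij}$ and $t_k$. Step (b) uses \eqref{eq:outer} and $b_j=\sum_ku_{jk}$, and (c) is the inequality of arithmetic and geometric means.

The plane curve $a\mapsto\big(\sqrt{(1+a)/2},\sqrt{(1-a)/2}\big)$ has squared speed $1/(4(1-a^2))$. So if $\theta_j>0$, then
\[
\sum_{g=\pm1}\Big(\sqrt{\ell^g_0}-\sqrt{\ell^g_k}\Big)^2\le\frac{(a_{j0}-a_{jk})^2}{4\theta_j}=\epsilon^2\theta_ju_{jk}^2 .
\]
If $\theta_j=0$, then the two outer expressions are both zero. Summing over $g$ and using $\beta\epsilon\le1$,
\begin{equation}\label{eq:three}
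\beta\sum_ip_i\sum_{g=\pm1}\frac{1+gA_{ij}}2\,b_i^{j,g}\ge2\beta\lambda-\beta\epsilon^2\theta_j\kappa_j\ge2\beta\lambda-\epsilon\theta_j\kappa_j .
\end{equation}
When \eqref{eq:one}--\eqref{eq:three} are substituted into the average of \eqref{eq:dp}, the two terms $\epsilon\theta_j\kappa_j$ cancel. What remains does not depend on $j$ and gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At horizon zero all regrets vanish, so $(\sqrt K,2K)$ is valid by \eqref{eq:zeta}. For $s=0,\dots,n-1$ apply Lemma~\ref{lem:step} with $\beta=\sqrt{s+K}$ and $\epsilon=1/\beta$, noting that $\beta+\epsilon/2\ge\sqrt{s+1+K}$. Since
\[
\sum_{s=0}^{n-1}\frac{K-1}{s+K}\le\sum_{s=0}^{n-1}\frac K{s+K+1}\le KL,
\]
the pair $(\sqrt{n+K},\,2K(1+L))$ is valid for horizon $n$.

Alternatively, start from $(0,0)$ and use $\epsilon=\sqrt{2/n}$ in every step. After $s$ steps $\beta\epsilon=s/n\le1$, so $(\sqrt{n/2},\,4K)$ is valid for horizon $n$. Halving both pairs and using Lemma~\ref{lem:roots}(c) gives the two claims.
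\end{proof}

\subsection*{Stochastic Rewards}
The next bound uses the instances of \citet{Lat15}. The only changes are the tuning and the use of relative entropy in place of Pinsker's inequality.

\begin{proposition}\label{prop:gauss}
Let $R^\pi$ be the worst-case regret vector over stochastic bandits with means in $[0,1]$ and standard Gaussian noise. Then $\sqrt{11}\,(R^\pi+2K)\in\sqrt n\,\calD$.
\end{proposition}

\begin{proof}
Let $B=R^\pi+2K$, order the arms so that $B_1$ is smallest, and put $\epsilon_j=\min\{1/2,\,7B_j/n\}$. In the base instance, arm $1$ has mean $1/2$ and arm $j\ne1$ has mean $1/2-\epsilon_j$. Instance $j$ raises the mean of arm $j$ to $1/2+\epsilon_j$. Let $x_j$ and $x'_j$ be the expected fractions of rounds spent on arm $j$ in these two instances.

If $j\ne1$ and $B_j\le n/14$, then $x_j\le R_1^\pi/(n\epsilon_j)\le1/7$ and $1-x_j'\le R_j^\pi/(n\epsilon_j)\le1/7$. Writing $\mathrm{kl}$ for the binary relative entropy, the chain rule and the data processing inequality \citep[see][]{GMS19} give
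\[
2\epsilon_j^2\,nx_j\ge\mathrm{kl}(x_j,x'_j)\ge\mathrm{kl}(1/7,6/7)=\tfrac57\log6>\tfrac{14}{11}.
\]
So such an arm contributes $\epsilon_jnx_j\ge n/(11B_j)$ to the regret in the base instance. Every other arm $j\ne1$ has $n/(11B_j)<2$. Hence $B_1\ge\sum_{j\ne1}n/(11B_j)$, which is the required constraint for the smallest coordinate.
\end{proof}

\section{Upper Bounds}

Like the two-expert strategy of \citet{Koo13}, our strategy keeps track of the regret it can still afford against each arm. With $s$ rounds left this budget is $\beta_sb$, where $b\in\partial\calC$ and $\beta_s$ is a deterministic scale. The strategy samples an arm from the normal vector at $b$, and then moves $b$ along the boundary.

\begin{algorithm}[H]
\caption{Boundary walk}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $n$, a point $b\in\partial\calC$ and scales $\beta_1,\dots,\beta_n>0$
\For{$t=1,\dots,n$}
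\State Compute $p$, $u$ and $h$ at the current point $b$
\State Sample $I_t=j$ with probability $p_j$ and observe $g_{j,t}$
\If{$t<n$}
\State Find $y>-1/u_{j1}$ such that $y+p_jh_j(y)=2g_{j,t}/\beta_{n-t}$
\State $b\gets b+y-h_j(y)e_j$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:local}(a), the map $y\mapsto y+p_jh_j(y)$ is an increasing bijection from $(-1/u_{j1},\infty)$ to $\R$, so $y$ is well defined. There is no need to enumerate matchings. The first equality in \eqref{eq:ratio} produces the coefficients of each $F_{-j}(b+y)$ in $O(K^2)$ arithmetic operations.

\begin{theorem}\label{thm:upper}
Let $b\in\calC$. With suitable inputs and affinely rescaled rewards, Algorithm~\ref{alg} achieves each of the following.
\begin{enumerate}
\item[(a)] If the rewards lie in $[0,1]$, then $R^\pi\le\big(\frac12\sqrt{n+K}+\sqrt KL\big)\,b$.
\item[(b)] If the rewards are real and $\E[(g_{i,t}-c)^2\mid\text{rounds before }t]\le\sigma^2$ for all $i$ and $t$, where $c$ and $\sigma>0$ are known, then $R^\pi\le2\sigma\sqrt n\,b$.
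\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:B}
For every $B\in\calB$ there are strategies with:
\begin{enumerate}
\item $R^\pi\le2B$ for adversarial rewards in $[0,1]$.
\item $R^\pi\le2\sqrt5\,B$ for stochastic rewards with $1$-subgaussian noise and means in $[0,1]$.
\item $R^\pi\le13B$ for stochastic rewards with $1$-subgaussian noise and arbitrary means that differ by at most one.
\end{enumerate}
\end{corollary}

Two lemmas prepare the proof. The first says that the update stays exactly on the boundary, however large the reward is.

\begin{lemma}\label{lem:stay}
If $b\in\partial\calC$ and $y>-1/u_{j1}$, then $b'=b+y-h_j(y)e_j\in\partial\calC$.
\end{lemma}

\begin{proof}
Since $F$ is affine in its $j$th argument, $F(b')=F(b+y)-h_j(y)F_{-j}(b+y)=0$. The roots of $x\mapsto F_{-j}(b'+x)=F_{-j}(b+y+x)$ are all negative. By interlacing, only the largest root of $F(b'+x)$ lies to the right of them all. That root is therefore zero.
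\end{proof}

The second lemma controls the bias of the update.

\begin{lemma}\label{lem:bias}
Let $b\in\partial\calC$ and $y>-1/u_{j1}$. Put $z=p_jh_j(y)$, $x=(y+z)/2$ and $\delta=y-z$. Then
\[
0\le\delta\le\min\big\{b_jx^2,\ \kappa_jx^2+\lambda b_j|x|^3\big\}.
\]
\end{lemma}

\begin{proof}
Let $U$ be a random variable equal to $0$ with probability $p_j$ and to $u_{jk}$ with probability $p_ju_{jk}^2$. By Lemma~\ref{lem:local}(a) these probabilities sum to one, and
\[
\E U=\kappa_j,\qquad z=y\,\E\frac1{1+Uy},\qquad\delta=y^2\,\E\frac U{1+Uy}\ge0 .
\]
Since $U\le u_{j1}\le b_j$ and $yz\le x^2$, we get $\delta\le b_jyz\le b_jx^2$.

If $y\ge0$, then $1/(1+Uy)$ is a nonincreasing function of $U$. Chebyshev's association inequality gives $\delta\le\kappa_jyz\le\kappa_jx^2$.

If $y<0$, then $yz=y^2+|y|\delta$, and so
\[
\delta=\kappa_jy^2+|y|^3\,\E\frac{U^2}{1+Uy}\le\kappa_jy^2+b_j|y|\delta=\kappa_jyz+(b_j-\kappa_j)|y|\delta .
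\]
Here $b_j-\kappa_j=\lambda$ by Lemma~\ref{lem:local}(b), and $|y|\le|x|$ because $x=y-\delta/2$. Substituting $yz\le x^2$ and $\delta\le b_jx^2$ on the right finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By subtracting a nonnegative constant from $b$ we may assume that $b\in\partial\calC$. Replace each reward $g$ by $2g-1$ in case (a) and by $(g-c)/\sigma$ in case (b). (Centring the rewards to improve the constant was also used by \citealp{ZL19}.) Now all conditional second moments are at most one, and in case (a) the rewards lie in $[-1,1]$. Choose
\[
\text{(a)}\quad\beta_s=\sqrt{s+K}+2\sqrt K\log(1+s/K),\qquad\qquad\text{(b)}\quad\beta_s=2\sqrt s .
\]
We must show that the rescaled regret with respect to arm $i$ is at most $\beta_nb_i$.

Consider a round $t<n$ and put $s=n-t$ and $\beta=\beta_s$. Write $b$ and $b'$ for the states before and after the round, and $\E_t$ for expectation given the earlier rounds. For each arm $j$ let $x_j=g_{j,t}/\beta$, and let $y_j$ be the number the algorithm would compute after playing $j$. Put $z_j=p_jh_j(y_j)$ and $\delta_j=y_j-z_j$, so that $y_j-x_j=x_j-z_j=\delta_j/2$. Given the past and $g_t$, the arm $I_t$ has law $p$, so the mean of $b_i'$ is $b_i+\sum_jp_jy_j-z_i$. Therefore
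\begin{align*}
\E_t\big[g_{i,t}-g_{I_t,t}+\beta b_i'\big]
&=\beta b_i+\beta\,\E_t\Big[\sum_jp_j(y_j-x_j)+x_i-z_i\Big]\\
&=\beta b_i+\frac\beta2\,\E_t\Big[\sum_jp_j\delta_j+\delta_i\Big].
\end{align*}
We claim that in both cases
\begin{equation}\label{eq:super}
\E_t\big[g_{i,t}-g_{I_t,t}+\beta_sb_i'\big]\le\beta_{s+1}b_i .
\end{equation}

In case (a) we have $|x_j|\le1/\beta$. Lemmas~\ref{lem:bias} and~\ref{lem:local} give
\[
\frac\beta2\Big(\sum_jp_j\delta_j+\delta_i\Big)
\le\frac{\lambda+\kappa_i}{2\beta}+\frac{\lambda(2\lambda+b_i)}{2\beta^2}
\le\Big(\frac1{2\beta}+\frac{3\sqrt K}{2\beta^2}\Big)b_i .
\]
With $\nu=s+K\ge3$ we have $\beta\ge\sqrt\nu$. So \eqref{eq:super} follows from
\[
\beta_{s+1}-\beta_s=\sqrt{\nu+1}-\sqrt\nu+2\sqrt K\log\Big(1+\frac1\nu\Big)
\ge\frac1{2\sqrt\nu}-\frac1{8\nu}+\frac{5\sqrt K}{3\nu}
\ge\frac1{2\sqrt\nu}+\frac{3\sqrt K}{2\nu}.
\]

In case (b) we have $\E_t\delta_j\le b_j/\beta^2$, and hence
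\[
\frac\beta2\,\E_t\Big[\sum_jp_j\delta_j+\delta_i\Big]\le\frac{2\lambda+b_i}{2\beta}\le\frac{3b_i}{2\beta}.
\]
Now \eqref{eq:super} holds because $\big(\beta+\frac3{2\beta}\big)^2=4s+3+\frac9{16s}\le\beta_{s+1}^2$.

In the final round, with $b$ the state at that time and $v=\sum_ku_{ik}^2$, the expected regret is at most
\[
\sum_{j\ne i}p_j\,\E_n|g_{i,n}-g_{j,n}|\le2(1-p_i)=\frac{2v}{1+v}\le\sqrt v\le b_i\le\beta_1b_i .
\]
Starting from this bound and applying \eqref{eq:super} inductively, the expected regret over the last $s$ rounds is at most $\beta_s$ times the $i$th coordinate of the state at the start of those rounds. Taking $s=n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:B}]
The case $B=(n,\dots,n)$ is trivial. Otherwise $B\in\sqrt n\,\calD$, so $b=2B/\sqrt n\in\calC$ by Lemma~\ref{lem:compare}, and Theorem~\ref{thm:upper}(b) gives $R^\pi\le4\sigma B$. For the first two parts take $c=1/2$, with $\sigma^2=1/4$ and $\sigma^2=5/4$ respectively.

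For the third part let $B_1$ be the smallest coordinate. Since $B_iB_j\ge n$ for $i\ne j$, we have $B_1\ge1$, and $B_i\ge\sqrt n$ for $i\ne1$. Play arm $1$ for $N=\lceil2\log(2n)\rceil\le3\sqrt n$ rounds, or until the game ends. This costs nothing against arm $1$ and at most $3B_i$ against any other arm $i$. Let $c$ be the average of the rewards observed, and apply Theorem~\ref{thm:upper}(b) to the remaining rounds with the same $b$ and with $\sigma^2=5$.

If $c$ is within one of the mean of arm $1$, then it is within two of every mean. The moment condition then holds, and the remaining regret is at most $4\sqrt5B_i$. The opposite event has probability at most $2e^{-N/2}\le1/n$, so it contributes at most $1\le B_i$. The total is at most $(4+4\sqrt5)B_i<13B_i$.
\end{proof}

\subsection*{A Note on Constants}
Both inclusions in Lemma~\ref{lem:compare} are sharp. For two arms $\calC=\calD$. For many arms the diagonal enters $\calD$ at $\sqrt{K-1}$ and enters $\calC$ at $\zeta_K\sim2\sqrt K$. So no single multiple of $\calB$ describes the adversarial frontier exactly. On the other hand, Theorem~\ref{thm:upper}(a) with $b=2B/\sqrt n$ gives $R^\pi\le(1+o(1))B$ uniformly over $B\in\calB$ as $n/K\to\infty$. By Corollary~\ref{cor:minimax}, no constant smaller than one works for all $K$.

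\section{Discussion}

Against an adaptive adversary, the cost of favouring some arms over others is governed to leading order by one polynomial. The two bounds meet because of the identities in Lemma~\ref{lem:local}(b). For the learner, the bias $\lambda+\kappa_i$ of an update equals the coordinate $b_i$, so it can be paid for by shrinking all budgets at a common rate. For the adversary, lowering the mean of arm $j$ in proportion to $\kappa_j$ offsets what the learner finds out by playing it, and leaves a gain proportional to $\sum_ip_i\kappa_i=\lambda$.

Several questions remain. We have not determined the exact constants for stochastic rewards or for oblivious adversaries. Our upper bounds apply to both, but the adversary in Lemma~\ref{lem:step} reacts to the learner, so those frontiers may lie strictly lower. We also do not know whether the logarithm in the lower-order terms is needed, or what is lost when the horizon is unknown.

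\end{document}
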